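\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{Scores at Face Value:\\ A Short Proof of the ``Report All'' Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the admissions game of Kannan, Niu, Roth, and Vohra. Some students
can take a noisy binary test only once, others can take it up to $k$ times at
no cost, and a college applies a deterministic rule to the scores it receives.
The main theorem about this game concerns the policy under which every score
must be reported. It determines when there is an equilibrium in which only the
first score matters, and when there is one in which later scores matter too.

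We give a short, self-contained proof of this theorem for all $k\ge 2$ and all
priors. It rests on one reduction: every equilibrium has the same outcome as an
equilibrium in which retesting decisions do not depend on ability. The college
can then take scores at face value, and each part of the theorem becomes a
comparison between a count of scores and a single threshold. The equity and
accuracy comparisons with super-scoring follow in a few more lines, under the
same conditions as in the original paper.
\end{abstract}

\section{Introduction}

Retaking an admissions test is an opportunity that applicants do not use at
equal rates \cite{GGS18}. How much this matters depends on what colleges ask to
see. Kannan, Niu, Roth, and Vohra \cite{KNRV21} compare two policies:
\begin{enumerate}
\item ``Report Max'', or super-scoring: the college sees only the best score.
\item ``Report All'': the college sees every score, in order.
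\end{enumerate}
In their model, for a range of parameters, asking for all scores leads in
equilibrium to decisions based on the first score alone, so that the ability to
retest confers no advantage.

``Report All'' looks difficult to analyze because students know their own
ability. The decision to retest can therefore be a signal, and the meaning of a
score sequence depends on how often strong and weak students stop at each of its
prefixes. In this paper we show that these stopping probabilities can be removed
from the problem before any posterior is computed.

\subsection{The Model and Our Results}

We use the model of \cite{KNRV21}, and write $\bar x=1-x$. A student has type
High ($H$) with probability $p\in(0,1)$ and Low ($L$) otherwise. Independently,
she is in Category 1 with probability $\phi\in(0,1)$ and in Category 2
otherwise. Each test returns $A$ or $B$. Given the type, scores are independent,
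and $A$ has probability $\alpha$ for type $H$ and $\bar\alpha$ for type $L$. We
assume $\frac12<\alpha<1$ throughout, except in a remark that settles the
noiseless case $\alpha=1$.

A Category 1 student tests once. A Category 2 student tests at least once and at
most $k\ge2$ times, and decides after each score whether to go on. Students know
their type and category, may randomize, and maximize their probability of
admission. The College sees only the report $R$ and chooses a deterministic rule
$u$, which \emph{accepts} a report $s$ if $u(s)=1$ and \emph{rejects} it if
$u(s)=0$. Its payoff is $\E[Y u(R)]$, where $Y=1$ for type $H$ and $Y=-1$ for
type $L$. In an \emph{equilibrium}, the rule and the students' strategies are
best responses to each other.\footnote{Our necessary conditions use nothing
more than this. The equilibria we construct are also perfect Bayesian: the
students' strategy is optimal after every history, and a report of probability
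zero can be attributed to type $H$ if accepted and to type $L$ if rejected.}

An equilibrium is \emph{trivial} if everyone is admitted or no one is. It is a
\emph{first-score equilibrium} if a student is admitted exactly when her first
score is $A$. It \emph{depends on more than the first score} if the admission
decision is not a function of the first score. Statements about outcomes ignore
events of probability zero.

Our contribution is a simpler proof of the characterization of ``Report All''
equilibria \cite[Theorem 7]{KNRV21}, restated as Theorem~\ref{th:main} below. It
contains the uniqueness of the first-score outcome for $k=2$ and
$1-\alpha<p<\frac12$ \cite[Theorem 2]{KNRV21}. The idea is to compare each
student with a \emph{greedy} one, who stops as soon as she would be admitted or
can no longer be. In equilibrium the two receive the same decision, and the
College can read the greedy report off the actual one. So we may assume that all
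students are greedy, and then retesting signals nothing. The whole proof is in
Section~\ref{sec:all}. Sections~\ref{sec:max} and~\ref{sec:comp} serve only to
recover the comparison between the two policies.

\subsection{Related Work}

The only earlier proof we know is the original one \cite{KNRV21}. For $k=2$ it
computes six posteriors in terms of four stopping probabilities and excludes
five cases. For general $k$ it introduces posteriors for prefixes, makes three
separate arguments about maximal lengths of score sequences, and builds
equilibria piece by piece over a partition of the range of $p$. Two of our
ingredients appear there: students do not stop at a rejected sequence that can
still lead to admission, and the sequence $BA\cdots A$ determines one of the
cutoffs. What we add is the reduction to greedy students, which replaces the
posterior calculations and case analyses by one necessary and sufficient
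condition. A single rule then gives all the required equilibria that depend on
later scores, and the first scores $A$ and $B$ are handled together.

The tools behind the reduction are classical. A decision maker cannot gain from
coarsening her information; this is the easy half of Blackwell's theorem
\cite{Bla53}. A stopping rule that depends only on the observed data does not
affect a posterior; see Edwards, Lindman, and Savage \cite{ELS63}. Comparing a
running count with a likelihood threshold goes back to Wald \cite{Wal45}. Brocas
and Carrillo \cite{BC07} study an agent who influences a decision by choosing
when to stop generating public signals, and our greedy students behave much like
that agent. Herresthal \cite{Her22} compares observable with hidden sequential
testing. In these two papers the agent does not know the state. Ling, Sen, and
Ziani \cite{LSZ26} study super-scoring in a different model, in which students
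choose effort.

\section{Reporting the Best Score}\label{sec:max}

Under both policies it is convenient to draw in advance all the scores available
to a student, and to reveal them to her one at a time. We call this sequence her
\emph{record}. It has length $1$ in Category 1 and length $k$ in Category 2.

\begin{lemma}\label{lem:max}
In a nontrivial equilibrium under ``Report Max'', a student is admitted exactly
when her record contains an $A$. Such an equilibrium requires $p>\bar\alpha$,
and the College's payoff in it is
\begin{equation}\label{eq:max}
p\alpha-\bar p\bar\alpha
+\bar\phi\,\bigl[p(\bar\alpha-\bar\alpha^k)-\bar p(\alpha-\alpha^k)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Exactly one of the reports $A,B$ is accepted. If it were $B$, students would
stop after a first $B$, every report would equal the first score, and the
College's choices would require $\alpha\le p\le\bar\alpha$. So it is $A$, and
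students test until they obtain an $A$ or run out of attempts. Summing over the
position of the first $A$, the payoff is
\[
p\alpha\Bigl(1+\bar\phi\sum_{i=1}^{k-1}\bar\alpha^i\Bigr)
-\bar p\bar\alpha\Bigl(1+\bar\phi\sum_{i=1}^{k-1}\alpha^i\Bigr),
\]
which equals \eqref{eq:max}. It is nonnegative, since the College could reject
everyone. The first parenthesis is smaller than the second, so
$p\alpha>\bar p\bar\alpha$, that is, $p>\bar\alpha$.
\end{proof}

\section{Reporting Every Score}\label{sec:all}

\begin{theorem}[{\cite[Theorem 7]{KNRV21}}]\label{th:main}
Let $k\ge2$, $\alpha\in(\frac12,1)$ and $p,\phi\in(0,1)$, and put
$p^*_n=\frac{\bar\alpha^{n-2}}{\alpha^{n-2}+\bar\alpha^{n-2}}$. Under ``Report
All'', with deterministic admission rules:
\begin{enumerate}
\item A first-score equilibrium exists if and only if $p\in[1-\alpha,\alpha]$.
\item An equilibrium that depends on more than the first score exists if and
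only if
\[
p\in[p^*_{k+2},1-\alpha]\cup[p^*_k,\alpha].
\]
\item If $p\in(1-\alpha,\alpha)$, then in every equilibrium the single score $A$
is accepted and each of $B,B^2,\dots,B^k$ is rejected.
\end{enumerate}
\end{theorem}

Below, sequences and prefixes have length between $1$ and $k$, and a sequence
counts as a prefix of itself. Let $d(s)$ be the number of $A$'s in $s$ minus the
number of $B$'s, and define the threshold $t$ by
\[
(\alpha/\bar\alpha)^t=\bar p/p .
\]
Then $t$ is strictly decreasing in $p$, and $p=p^*_n$ corresponds to $t=n-2$. In
particular $p=\alpha,\frac12,\bar\alpha$ correspond to $t=-1,0,1$. A rule takes
$s$ \emph{at face value} if either it accepts $s$ and $d(s)\ge t$, or it rejects
$s$ and $d(s)\le t$.

Fix a rule $u$. A sequence is \emph{open} if it is rejected but has an accepted
extension, and \emph{minimal} if it is accepted but no shorter prefix of it is.
A \emph{greedy} student retests exactly when she has an attempt left and her
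scores so far form an open sequence. Let $G$ be her report, and call the
possible values of $G$ the \emph{greedy reports}. All shorter prefixes of a
minimal sequence are open, so a greedy student whose record begins with a
minimal sequence reports it. This gives two facts:
\begin{itemize}
\item[(a)] $u(G)=1$ if and only if the record has an accepted prefix.
\item[(b)] Every minimal sequence is a greedy report. So are $A$ and $B$,
because of Category 1.
\end{itemize}

\begin{lemma}[Face Value]\label{lem:face}
A rule occurs in some equilibrium if and only if it takes each of its greedy
reports at face value. In every equilibrium, a student is admitted if and only
if her record has an accepted prefix.
\end{lemma}

\begin{proof}
Any report $R$ is a prefix of the record, so $u(R)\le u(G)$ by (a). Hence being
greedy is a best response to $u$, and every best response has $u(R)=u(G)$ with
probability one. This proves the second claim.

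Now let $R$ be the report in an equilibrium with rule $u$. A Category 2 student
does not stop at an open sequence: stopping means rejection, while an accepted
extension can be reached with positive probability. Hence $G=c(R)$, where $c$
cuts a sequence down to its shortest prefix that is not open, and leaves it
unchanged if there is none. For every rule $v$, the College could have used
$v\circ c$ in place of $u$, so
\[
\E[Y v(G)]=\E[Y v(c(R))]\le\E[Y u(R)]=\E[Y u(G)].
\]
Thus $u$ is a best response to greedy students. Conversely, any rule that is a
best response to its greedy students forms an equilibrium with them.

It remains to identify these best responses. A greedy student's decisions depend
only on her scores and her category, and the category is independent of the
type. Given a greedy report $s$ with $a$ scores $A$ and $b$ scores $B$, the odds
of $H$ against $L$ are therefore
\[
\frac{p\,\alpha^a\bar\alpha^b}{\bar p\,\bar\alpha^a\alpha^b}
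=(\alpha/\bar\alpha)^{d(s)-t}.
\]
So the decision on $s$ is optimal exactly when $s$ is taken at face value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By (b) and Lemma~\ref{lem:face}, an equilibrium rule takes $A$, $B$ and all
minimal sequences at face value.

\medskip\noindent\textbf{Part 1.}
The stated range is $-1\le t\le1$. A first-score equilibrium accepts $A$ and
rejects $B$, so $d(B)\le t\le d(A)$, as required. Conversely, the rule that
accepts exactly the sequences beginning with $A$ has no open sequences. Its only
greedy reports are $A$ and $B$, and it takes both at face value when
$-1\le t\le1$.

\medskip\noindent\textbf{Part 2.}
The stated range is $1\le t\le k$ or $-1\le t\le k-2$, that is,
\begin{equation}\label{eq:range}
d(x)\le t\le d(x)+k-1\qquad\text{for some }x\in\{A,B\}.
\end{equation}
If an equilibrium depends on more than the first score, then by the second claim
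of the lemma some single score $x$ is open. A shortest accepted extension $s$ of
$x$ is minimal, so $d(x)\le t\le d(s)\le d(x)+k-1$.

Conversely, given $x$ as in \eqref{eq:range}, accept exactly the sequences
$s\ne x$ with $d(s)\ge t$. This rule takes \emph{every} sequence at face value,
so it occurs in an equilibrium. There a student with record $xA^{k-1}$ is
admitted, and one with record $xB^{k-1}$ is not.

\medskip\noindent\textbf{Part 3.}
Here $-1<t<1$. Since $d(A)>t$, the score $A$ is accepted. If some $B^j$ were
accepted, the shortest one would be minimal, although $d(B^j)=-j<t$.
\end{proof}

\begin{corollary}[{\cite[Theorem 2 and Corollary 5.2]{KNRV21}}]\label{cor:two}
If $k=2$ and $p\in(1-\alpha,\frac12)$, then equilibria exist under ``Report
All'' and all of them are first-score equilibria. If $k\ge3$, then whenever a
first-score equilibrium exists, so does one that depends on more than the first
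score.
\end{corollary}

\begin{proof}
In the first case $0<t<1$. Part 1 gives existence. Since \eqref{eq:range} fails,
the decision is a function of the first score, and Part 3 identifies that
function. If $k\ge3$, then $-1\le t\le 1$ implies \eqref{eq:range} with $x=B$.
\end{proof}

\noindent\textbf{Remark:}
The statement in \cite{KNRV21} also allows $\alpha=1$. The first score then
reveals the type, so in every equilibrium exactly the High types are admitted.
One equilibrium has everyone test once and the College follow the first score.
No equilibrium accepts any $B^j$, since a Low type in Category 2 could produce
it. Thus Parts 1 and 3 hold at $\alpha=1$, and so, vacuously, does the ``only
if'' half of Part 2. The ``if'' half of Part 2 is false there, because no
equilibrium outcome depends on more than the first score. This is why
Theorem~\ref{th:main} is stated for $\alpha<1$.

\section{Comparisons}\label{sec:comp}

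We now recover the equity and accuracy comparisons of
\cite[Section 5.3]{KNRV21}, for all $k\ge2$ and $\alpha\in(\frac12,1)$. For a
type $\theta\in\{H,L\}$, let $\Delta_\theta$ be its probability of admission in
Category 2 minus that in Category 1. Thus $\Delta_H$ is the gap in false
negative rates and $\Delta_L$ is the gap in false positive rates. Both vanish in
a first-score equilibrium.

\begin{theorem}\label{th:equity}
Given a nontrivial equilibrium under each policy, we have
$0\le\Delta^{\mathrm{All}}_\theta\le\Delta^{\mathrm{Max}}_\theta$ for both types
$\theta$. The second inequality is strict if $p<\frac12$ or $k>3$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:max} gives $t<1$, so the ``Report All'' rule accepts $A$. As the
equilibrium is nontrivial, the rule rejects $B$, and so $t\ge-1$. It rejects
every $B^j$, since a shortest accepted one would be minimal with
$d(B^j)\le-2<t$. Hence under ``Report All'' a student is admitted if her record
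begins with $A$, and only if it contains an $A$. Category 1 is therefore treated
alike under the two policies, and both inequalities follow from
Lemma~\ref{lem:max}.

The record $B^{k-1}A$ has positive probability for both types and leads to
admission under ``Report Max''. Under ``Report All'' it does so only if it is
minimal, which requires $t\le2-k$. This fails if $p<\frac12$, since then $t>0$.
It also fails if $k>3$, since $t\ge-1$.
\end{proof}

The comparison of payoffs needs no description of the ``Report All'' equilibria.

\begin{theorem}[{\cite[Theorem 10]{KNRV21}}]\label{th:payoff}
Every equilibrium under ``Report All'' pays the College at least the first-score
payoff $p\alpha-\bar p\bar\alpha$. If
$p<p^{**}_k=\frac{\alpha-\alpha^k}{1-\alpha^k-\bar\alpha^k}$, and in particular
if $p<\frac12$, this is strictly more than its payoff in any nontrivial
equilibrium under ``Report Max''.
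\end{theorem}

\begin{proof}
Whatever the students do, the College can earn $p\alpha-\bar p\bar\alpha$ under
``Report All'' by following the first score. The bracket in \eqref{eq:max} is
negative exactly when $p<p^{**}_k$. It equals
$\alpha\bar\alpha\sum_{i=0}^{k-2}(p\bar\alpha^i-\bar p\alpha^i)$, so it is
negative whenever $p<\frac12$.
\end{proof}

\section{Discussion}

Lemma~\ref{lem:face} explains why two tests are special. When
$1-\alpha<p<\frac12$, face value asks for more $A$'s than $B$'s. A student who
starts with $A$ meets this standard at once. A student who starts with $B$ needs
at least two more tests to meet it, so a single retake is of no use to her.

The reduction uses the assumption, also made in \cite{KNRV21}, that the
College's rule is deterministic. This is what makes one stopping strategy
optimal for both types, and Corollary~\ref{cor:two} is false without it. Take
$k=2$, $\alpha=\frac34$, $p=\frac13$ and $\phi=\frac12$. Let the College accept
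$AA$, accept $A$ with probability $\frac14$, and reject everything else. In
Category 2, let everyone stop after $B$. After $A$, let High types retest, and
let Low types, who are indifferent, retest with probability $\frac12$. The odds
of $H$ given the reports $A$, $AA$, $AB$, $B$ are $1$, $9$, $1$, $\frac16$. So
this is an equilibrium, and in it the second score matters.

\end{document}
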